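# Occupied Blocks Are Enough: Zero-Margin XOR Classification with Four Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network trained on Gaussian XOR organizes its neurons into four blocks. Braun and Imaizumi (2026) proved that it learns by showing that the block masses stay almost equal, using a symmetric input law and a width polynomial in the dimension. We ask what happens when the blocks are unbalanced or one of them is empty. We show that the loss reached depends only on which blocks are occupied. In the plane, gradient flow on both layers drives the loss to zero as soon as each block contains one neuron, without any margin or symmetry assumption. Imbalance costs only a logarithmic delay. For high-dimensional Gaussian inputs, we determine the limiting law of the loss of SGD at every fixed width. Four neurons succeed with probability tending to 3/32, and twenty-one with probability above 0.99, using $d\,\mathrm{polylog}(d)$ samples. The proofs rest on a hidden convexity of the loss on the blocks.

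## 1 Introduction

Proofs that neural networks learn features often reduce training to a few scalar equations. Neurons gather in groups, and a symmetry of the data makes the groups interchangeable. It is then hard to tell whether the symmetry is needed by the algorithm or only by its analysis.

This question matters in *classification without a margin*. When the classes form well-separated clusters, each group of neurons can fit its own cluster. When the classes touch, neighboring groups must agree on the position of the boundary between them.

Braun and Imaizumi (2026) study this regime through the target
$$f^*(x)=-\operatorname{sgn}(x_1x_2),\qquad x\sim\mathcal N(0,I_d).$$
They compare the network with an oracle made of four blocks of equal mass, one on each diagonal half-line. Equality matters because unequal masses on the diagonals put the boundary in the wrong place. They obtain it from a law of large numbers over polynomially many neurons.

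We ask: **what does training do when the blocks are not balanced?** Neurons can then leave the diagonals, and the oracle no longer describes the network. Our contributions are:

- **Blocks are convex traps.** In the plane, a neuron whose output sign matches the label of its quadrant never leaves that quadrant. On such configurations the loss is convex in the vectors $|a_j|w_j$, although activation patterns keep changing.
- **Convergence without balance or symmetry.** For every nondegenerate planar input law, one neuron per block suffices to reach zero loss, whatever the other neurons do. If all neurons lie in blocks, the flow reaches the best loss available to the occupied blocks.
- **The outcome of SGD at every fixed width.** For Gaussian inputs in high dimension, the loss after the initial plateau approaches one of five explicit values, with explicit probabilities.

### 1.1 Related Work

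**XOR in high dimension.** Glasgow (2024) analyzed simultaneous training of both layers on Boolean XOR, and LaBonte and Muthukumar (2026) added a spurious feature. The closest work is Braun and Imaizumi (2026), who obtain loss $O((\log\log d)^{-1/2})$ for Gaussian inputs at polynomial width. We use their algorithm and their assignment of neurons to blocks. Our division of training into phases follows theirs and Glasgow's.

**Narrow networks on clustered data.** It is known that occupancy governs learning when the XOR data form four clusters. For four points and a fixed output layer, Brutzkus and Globerson (2019) proved that wide networks succeed and that four neurons often fail. Ben Arous, Gheissari and Jagannath (2022) obtained the success probability $3/32$ at width four for a Gaussian mixture in the small-noise limit. In that limit, different clusters are orthogonal or antipodal. We show that the same count holds when the data fill the quadrants and the blocks interact. The sign condition defining a block also appears in Wang et al. (2023).

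**Invariant cones and convexity.** Trapping cones are known for orthogonally separable data (Phuong and Lampert, 2021; Min et al., 2024) and for a three-point problem (Nguyen et al., 2026). Convex formulations of ReLU training fix the activation pattern on all inputs (Pilanci and Ergen, 2020). Here a neuron's pattern is fixed on its own class only, as in the semi-convexity of latent SVMs (Felzenszwalb et al., 2010). We also borrow from Chizat and Bach (2018) the idea that a neuron correlated with a stalled residual must grow exponentially. Their argument uses infinitely many neurons and assumes that the flow converges. Ours needs neither assumption.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the input law, and $\sigma(s)=\max(s,0)$. The projection onto $\operatorname{span}(e_1,e_2)$ is $\Pi$, and $w_\perp=w-\Pi w$. Constants $c,C>0$ may change from line to line.

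Set $(n_1,n_2,n_3,n_4)=(e_1,e_2,-e_1,-e_2)$, with indices modulo 4. The closed quadrant $Q_b$ is generated by $n_b$ and $n_{b+1}$. Its label is $y_b=(-1)^b$ and its diagonal is $\mu_b=(n_b+n_{b+1})/\sqrt2$.

## 2 Statistical Framework

**Data generation.** The label is $y=-\operatorname{sgn}(x_1x_2)$. In the *Gaussian setting*, $x\sim\mathcal N(0,I_d)$. In the *planar setting*, $x\in\mathbb R^2$ has any *admissible* law $P$. This means that $P$ has a finite second moment, gives positive mass to each quadrant, and gives no mass to any line through the origin.

**Model.** The network and its loss are
$$f(x)=\frac1m\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad L(f)=\mathbb E\,\ell(yf(x)),\qquad \ell(s)=2\log(1+e^{-s}).$$
We put $\ell_0=\ell(0)$. The *residual* is $q(x)=-\ell'(yf(x))\in(0,2)$. For any measurable $q$ with values in $[0,2]$ and $w\neq0$, define
$$G_q(w)=\mathbb E[q\,y\,\sigma(w\cdot x)],\qquad \nabla G_q(w)=\mathbb E[q\,y\,\mathbf 1\{w\cdot x>0\}\,x],$$
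and set $G_q(0)=0$. We omit the subscript when $q$ is clear.

**Initialization.** We always start with $|a_j|=|w_j|>0$. *Random initialization at scale $\theta$* draws $w_j$ uniformly on the sphere of radius $\theta$ and $a_j$ uniformly in $\{\pm\theta\}$, all independently.

**Network training.** One step of SGD is
$$w_j\leftarrow w_j+\eta\,a_j\hat\gamma_j,\qquad a_j\leftarrow a_j+\eta\,w_j\cdot\hat\gamma_j .$$
The updates are simultaneous, and $\hat\gamma_j$ is the average of $q\,y\,\mathbf 1\{w_j\cdot x>0\}x$ over a fresh batch of size $V$. We write $L^{\rm sgd}(t)$ for the loss after $\lfloor t/\eta\rfloor$ steps. *Gradient flow* means any solution of
$$\dot w_j=a_j\nabla G(w_j),\qquad \dot a_j=G(w_j).$$

**Definition 1 (Blocks).** In the plane, a neuron is *in block $b$* if $w_j\in Q_b$ and $\operatorname{sgn}a_j=y_b$. A neuron in no block is a *stray*. In the Gaussian setting, neuron $j$ is assigned to the block $b=b(j)$ for which $y_b=\operatorname{sgn}a_j$ and $w_j\cdot\mu_b>0$ at initialization. In both settings, $A$ is the set of blocks occupied at initialization, and
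$$L_A=\inf\{L(f_v):v_b\in Q_b\text{ for }b\in A\},\qquad f_v(x)=\sum_{b\in A}y_b\,\sigma(v_b\cdot x).$$

## 3 Main Results

Our first result holds at any width and for any ratio between the block masses.

**Theorem 1 (Planar inputs).** *Let $P$ be admissible and $N_0,\varepsilon>0$. There is $C=C(P,N_0,\varepsilon)$ with the following property. Consider a gradient flow with $\frac1m\sum_j|w_j(0)|^2\le N_0$. Let $\Lambda\ge1$ be such that every block of $A$ initially contains a neuron with $|w_j(0)|^2/m\ge e^{-\Lambda}$.*

*(a) If $|A|=4$, then $L(t)\le\varepsilon$ for all $t\ge C\Lambda$.*

*(b) If there are no strays, then $L_A\le L(t)\le L_A+\varepsilon$ for all $t\ge C\Lambda$.*

*(c) If both hypotheses hold and $P(\min(|x_1|,|x_2|)\le\delta)=O(\delta)$, then $L(t)\le C'(\Lambda/t+t^{-1/4})$ for all $t>0$, where $C'=C'(P,N_0)$.*

**Remark 1 (Cost of imbalance).** The linear dependence on $\Lambda$ cannot be improved. Neurons grow at most exponentially, and without strays a small loss requires mass bounded away from zero in every block.

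A randomly initialized planar neuron falls in a given block with probability $1/8$. Part (a) therefore gives a sufficient width that depends neither on the distribution nor on the target accuracy.

**Corollary 1.** *For every admissible $P$ and every $\theta>0$, randomly initialized gradient flow satisfies $L(t)\to0$ with probability at least $1-4(7/8)^m$.*

The limits in part (b) can be computed.

**Proposition 1.** *If $A$ contains two adjacent blocks, then $L_A=\ell_0\sum_{b\notin A}P(Q_b)$. For Gaussian inputs, two opposite blocks give $L_A=\lambda\ell_0$ and a single block gives $L_A=\frac{1+\lambda}2\ell_0$, where*
$$\lambda=\ell_0^{-1}\min_{B\ge0}\mathbb E\,\ell\big(B|X|\operatorname{sgn}(|X|-|X'|)\big)\approx0.92$$
*and $X,X'$ are independent standard normal variables.*

We now turn to SGD in high dimension. Put
$$\tau=\frac{\sqrt2}{\pi^{3/2}},\qquad h_*=\frac{\sqrt2-1}{\sqrt{2\pi}},\qquad t_*=\frac{\log d}{2\tau}+\frac{\log(1/\theta)}{h_*}.$$

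**Theorem 2 (Gaussian inputs).** *Fix $m\ge1$. Run SGD from random initialization with $d^{-1}\le\theta\le(\log d)^{-4}$, $\eta\asymp\theta$ and $V\ge d/\theta$.*

*(a) For every $\varepsilon>0$,*
$$\lim_{s\to\infty}\limsup_{d\to\infty}\ \mathbb P\big(|L^{\rm sgd}(t_*+s)-L_A|>\varepsilon\big)=0 .$$

*(b) There is an absolute constant $c_0>0$ such that, with $T=\theta^{-c_0}$,*
$$\lim_{d\to\infty}\mathbb P\big(|A|=4\text{ and }L^{\rm sgd}(t_*+T)>T^{-1/5}\big)=0 .$$

The indices $b(j)$ are independent and uniform, so the limiting law of the loss is as follows.

| Occupied blocks | $L_A/\ell_0$ | $4^m\times$ probability |
|---|---|---|
| four | $0$ | $4^m-4\cdot3^m+6\cdot2^m-4$ |
| three | $1/4$ | $4(3^m-3\cdot2^m+3)$ |
| two adjacent | $1/2$ | $4(2^m-2)$ |
| two opposite | $\lambda$ | $2(2^m-2)$ |
| one | $(1+\lambda)/2$ | $4$ |

**Remark 2 (Comparison with the balanced analysis).** Take $\theta=(\log d)^{-C}$ with $C\ge4$, and $V=\lceil d/\theta\rceil$. This is the regime of Braun and Imaizumi, and it uses $d\,\mathrm{polylog}(d)$ samples. Theorem 2 lowers the loss from $O((\log\log d)^{-1/2})$ to $(\log d)^{-c_0C/5}$. For any fixed failure probability $\delta$, it lowers the width from $\mathrm{poly}(d)$ to $O(\log(1/\delta))$.

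## 4 Proof Outline

**Additional notation.** Let $s_j$ be the initial sign of $a_j$, and set
$$r_j=|w_j|,\quad u_j=w_j/r_j,\quad p_j=|u_{j\perp}|,\quad g_j=s_j\nabla G(u_j),\quad h_j=g_j\cdot u_j=s_jG(u_j),$$
$$N=\frac1m\sum_jr_j^2,\qquad D=\frac1m\sum_jr_j^2|g_j|^2,\qquad M_b=\max_{v\in Q_b,\ |v|=1}y_bG(v).$$
The *mass* $N_b$ is the part of the sum $N$ coming from block $b$. Under gradient flow, $h_j$ is the growth rate of $r_j$. For SGD, we interpolate the $w_j$ linearly between the times $k\eta$ and compute these quantities, and $L$, with $a_j$ replaced by $s_jr_j$.

**Roadmap.** Phase I brings SGD close to a planar network without strays. We do not try to balance its blocks. Phase II analyzes the planar flow from an arbitrary starting point, and the result is then transferred to SGD.

### 4.1 Phase I: Neurons enter their blocks

For $R\ge1$, let $\mathcal E_R$ be the event that $|\Pi u_j(0)|\le R/\sqrt d$ and $u_j(0)\cdot\mu_{b(j)}\ge1/(R\sqrt d)$ for all $j$. Since $\sqrt d\,\Pi u_j(0)$ is asymptotically standard normal, $\liminf_d\mathbb P(\mathcal E_R)\to1$ as $R\to\infty$.

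**Lemma 1 (End of Phase I).** *On $\mathcal E_R$, outside an event of probability $o(1)$, there is a time $t_2=t_*+O(1)$ at which $N\le1$ and, for all $j$,*
$$r_j\asymp1,\qquad |u_j-\mu_{b(j)}|\le\tfrac1{10},\qquad |w_{j\perp}|=O(\theta^{1/4}).$$
*Moreover, $|u_j-u_k|=O(\theta^{1/9})$ whenever $b(j)=b(k)$. The constants may depend on $R$ and $m$, but not on $d$.*

### 4.2 Phase II: Unbalanced block dynamics

The following facts hold for every residual, and they replace the oracle approximation.

**Lemma 2 (Convex traps).** *If $x_1x_2\ne0$, the map $w\mapsto y_b\,y\,\sigma(w\cdot x)$ is concave on $Q_b$. For every $q$ with values in $[0,2]$,*
$$y_b\nabla G_q(w)\cdot v\ \ge\ y_bG_q(v)\qquad(w,v\in Q_b,\ w\ne0),\tag{1}$$
$$y_b\nabla G_q(n)\cdot n'=\mathbb E\big[q\,|x\cdot n'|\,\mathbf 1\{x\cdot n>0\}\big]\qquad\text{if }\{n,n'\}=\{n_b,n_{b+1}\}.\tag{2}$$
*Under planar gradient flow, a neuron never leaves its block.*

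Convexity alone does not give convergence. A neuron's speed is proportional to its norm, so a block could shrink until it has no effect. Strays also destroy convexity. To rule out stalling, we study the states in which the neurons have stopped turning.

Say that a unit vector $u\in Q_b$ *rests with rate $h$* if $y_b\nabla G_q(u)=hu$. Call a unit vector $u_0$ an *anchor* if $\nabla G_q(u_0)=0$.

**Lemma 3 (Resting states).** *Let $P$ be admissible and let $q$ take values in $[0,2]$.*

1. *If $u\in Q_b$ rests with rate $h\ge0$, then $M_b=h$. If it rests with rate $h<0$, then $u$ is interior to $Q_b$ and $M_b<0$.*
2. *If $Q_{b_0}$ contains an anchor, then $M_{b_0}=0$ and $M_{b_0\pm1}\ge0$.*
3. *Suppose that an anchor exists and that each $Q_b$ contains a vector resting with rate $h_b$. If some $h_b$ is positive, then $h_1+h_2+h_3+h_4>0$.*

Thus only the block opposite the anchor can shrink, and its neighbors then gain more than it loses. The next lemma shows that resting states describe a stalled flow most of the time. Its bound does not depend on the size of the neuron.

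**Lemma 4 (Neurons turn slowly).** *Under planar gradient flow, for every $j$ and $S>0$,*
$$\int_0^S|g_j-h_ju_j|^2\,dt\le C+C\int_0^S\sqrt{ND}\,dt,\qquad C=C(P).$$

### 4.3 Conclusion: Proof of Theorems 1 and 2

The argument has three steps.

(i) **No stalling.** Pick one neuron in each block. If the loss stalled above zero, Lemmas 3 and 4 would force the product of their norms to grow exponentially. But $N$ grows at most linearly. A variant handles empty blocks.

(ii) **Rate.** Once the loss is small, every block has mass bounded below. Then (1) turns a small gradient into a small loss.

(iii) **Transfer to SGD.** Grönwall's inequality gives Theorem 2(a). For the longer time in Theorem 2(b), we show that blocks do not disperse and that the components $w_{j\perp}$ remain small.

## 5 Discussion

Balance between the blocks is not needed to learn zero-margin XOR. Width helps by making it likely that every block receives a neuron. In our high-dimensional analysis, Gaussianity serves to populate the blocks and to keep them near the plane.

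The results have limits. The distribution-free theorem concerns gradient flow in the plane, and its constant comes from a compactness argument. Theorem 2(a) does not exclude that a high-dimensional network refills an empty block at a much later time. We have not optimized the exponents, and we report no experiments. Finally, identity (2) uses the right angle between the two boundary lines, so other targets will require a different trapping argument.

---

# Supplementary Materials

## A Preliminary Lemmas

### A.1 Geometry of the blocks

**Proof of Lemma 2.** If $y=y_b$, then $\Pi x\in Q_b\cup(-Q_b)$. Hence $w\cdot x$ does not change sign on $Q_b$, and the map is linear there. If $y=-y_b$, the map is $-\sigma(w\cdot x)$, which is concave.

So $y_bG_q$ is concave and positively homogeneous on $Q_b$. It is $C^1$ away from $0$ by dominated convergence. The tangent inequality and Euler's identity give (1). Identity (2) follows from $y_by=\operatorname{sgn}(x\cdot n)\operatorname{sgn}(x\cdot n')$.

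Gradient flow conserves $a_j^2-|w_j|^2$ (Du et al., 2018), because $w\cdot\nabla G(w)=G(w)$. Hence $a_j=s_jr_j$ and $\dot w_j=r_jg_j$. Since $|g_j|\le2\mathbb E|x|$, the norm $r_j$ neither vanishes nor blows up in finite time. The vector field is continuous, so solutions exist for all time. The residual of a network is strictly positive, so by (2) the velocity of a neuron in block $b$ points strictly inward on both edges of $Q_b$. ∎

Since $\ell$ is convex and decreasing, Lemma 2 shows that $v\mapsto L(f_v)$ is convex on $\prod_{b\in A}Q_b$. Concave homogeneous functions are also superadditive. So if a planar network has no strays, merging each block into $v_b=\frac1m\sum_{j\text{ in block }b}|a_j|w_j$ gives
$$yf(x)\le yf_v(x)\quad\text{for almost every }x.\tag{3}$$
In particular $L(f)\ge L_A$. On $Q_b$, the block $b+2$ is inactive and the blocks $b\pm1$ have the wrong sign. Hence, without strays,
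$$yf(x)\le N_b|x|\qquad\text{for almost every }x\in Q_b.\tag{4}$$

**Proof of Proposition 1.** The lower bound in the first statement follows from (4). For the upper bound, whenever $b-1,b\in A$, consider the pair of neurons
$$y_b\,\sigma((Sn_b+Bn_{b+1})\cdot x)+y_{b-1}\,\sigma((Sn_b+Bn_{b-1})\cdot x).$$
Its absolute value is at most $2B|x|$. As $S\to\infty$, its product with $y$ tends almost everywhere to $2B|x\cdot n_{b+1}|\mathbf 1\{x\cdot n_b>0\}$. Every block of $A$ belongs to such a pair. Sum the pairs, apply (3), and let $S\to\infty$ and then $B\to\infty$. Dominated convergence gives the claim.

For Gaussian inputs and $A=\{b,b+2\}$, the convex function $L(f_v)$ is invariant under reflection in the line $\mathbb R\mu_b$ and under $(v_b,v_{b+2})\mapsto(-v_{b+2},-v_b)$. Averaging over these symmetries reduces the infimum to $f_v=y_bB|\mu_b\cdot x|$, which gives $\lambda\ell_0$. For $A=\{b\}$, the reflection reduces it to $f_v=y_bB\sigma(\mu_b\cdot x)$. This equals the previous function on one half-plane and vanishes on the other. ∎

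### A.2 Basic properties of the dynamics

We will consider networks with $a_j=s_jr_j$ that evolve by
$$\dot w_j=r_j(g_j+E_j),\qquad E=\max_j|E_j|.\tag{5}$$
Gradient flow is the case $E=0$. We have $\frac d{dt}(r_jw_j)=r_j^2(g_j+h_ju_j+O(E))$ and $\dot L=-\frac1m\sum_jg_j\cdot\frac d{dt}(r_jw_j)$. Direct differentiation thus gives
$$\begin{aligned}\tfrac d{dt}\log r_j&=h_j+O(E),&\dot u_j&=g_j-h_ju_j+O(E),\\ \dot N&=2\mathbb E[qyf]+O(NE),&\dot L&\le-D+O(NE).\end{aligned}\tag{6}$$
Here $\mathbb E[qyf]=\frac1m\sum_jr_j^2h_j$ has absolute value at most $\sqrt{ND}$. It is also at most $1$, since $2s\le1+e^s$.

Convexity of $\ell$ gives $\ell(yf)+qyf\le\ell(yf_v)+qyf_v$. Therefore, for $v_b\in Q_b$,
$$L+\mathbb E[qyf]\le L(f_v)+\sum_{b\in A}|v_b|M_b.\tag{7}$$
Since $0\le\ell''\le\frac12$, we also have $\ell(0)\ge\ell(s)-s\ell'(s)+(\ell'(s)-\ell'(0))^2$. As $\ell'(0)=-1$, this yields
$$L+\mathbb E[qyf]\le\ell_0-\|q-1\|^2.\tag{8}$$

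### A.3 Gaussian population gradients

Write $G_1$ for $G_q$ with $q\equiv1$.

**Lemma 5.** *Let $x\sim\mathcal N(0,I_d)$ and let $u,u'$ be unit vectors.*

1. *$|\nabla G_q(u)|\le2$ and $|\nabla G_q(u)-\nabla G_{q'}(u')|\le C|u-u'|+\|q-q'\|$, with $C$ absolute.*
2. *Let $\beta_i=u\cdot e_i$, $p=|u_\perp|>0$ and $\chi=\arctan(\beta_1\beta_2/p)$. Then*
$$\nabla G_1(u)=-\tau\big[\arctan(\beta_2/p)\,e_1+\arctan(\beta_1/p)\,e_2-\chi u\big],\qquad \mathbb E[y\mid u\cdot x=0]=\tfrac2\pi\chi .$$
*By continuity, $y_b\nabla G_1(\mu_b)=h_*\mu_b$.*
3. *For any network and any orthogonal projection $\Pi'$,*
$$|\Pi'(\nabla G-\nabla G_1)(u_j)|\le\Big(\frac1m\sum_k|a_k|r_k\Big)\max_k|\Pi'u_k|.$$
4. *If $a_j=s_jr_j$ for all $j$, then $\sum_jr_j\,g_j\cdot w_{j\perp}\le\sum_j|w_{j\perp}|^2\,\mathbb P(y=s_j\mid u_j\cdot x=0)$.*

*Proof.* (1) The first bound and the dependence on $q$ follow from Cauchy–Schwarz. Let $x'$ be the projection of $x$ onto a plane containing $u$ and $u'$. The event that the two activations differ has probability $O(|u-u'|)$ and depends only on the polar angle of $x'$. For a unit vector $v$, we have $|v\cdot x|\le|x'|+|v\cdot(x-x')|$. The right side has bounded mean and is independent of that angle.

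(2) Since $\mathbb E[yx]=0$,
$$\nabla G_1(u)=-\tfrac12\mathbb E[x\operatorname{sgn}(x_1)\operatorname{sgn}(x_2)\operatorname{sgn}(u\cdot x)].$$
Integrate by parts. Each factor $\operatorname{sgn}(v\cdot x)$ contributes $\sqrt{2/\pi}\,v$ times the mean of the product of the other two factors given $v\cdot x=0$. By Sheppard's formula, this mean is $\frac2\pi\arcsin\rho$, where $\rho$ is the conditional correlation of the two Gaussian variables. For $v=e_1,e_2,u$, the arcsines are $\arctan(\beta_2/p)$, $\arctan(\beta_1/p)$ and $-\chi$.

(3) We have $qy=y-\tanh(f/2)$. Integration by parts gives
$$(\nabla G_1-\nabla G)(u)=\tfrac12\mathbb E\big[\operatorname{sech}^2(f/2)\,\mathbf 1\{u\cdot x>0\}\nabla f\big]+\frac u{\sqrt{2\pi}}\,\mathbb E[\tanh(f/2)\mid u\cdot x=0].$$
Now use $|\Pi'\nabla f|\le\frac1m\sum_k|a_k||\Pi'w_k|$ and $\mathbb E[\,|f|\mid u\cdot x=0]\le\frac1m\sum_k|a_k|r_k$.

(4) The label does not depend on $x_\perp$. Integrating by parts in $x_\perp$, the left side equals
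$$-\frac m2\mathbb E\big[\operatorname{sech}^2(f/2)\,|(\nabla f)_\perp|^2\big]+\sum_j\frac{|w_{j\perp}|^2}{\sqrt{2\pi}}\,\mathbb E[q\,s_jy\mid u_j\cdot x=0].$$
Drop the first term and use $0\le q\le2$. ∎

**Lemma 6 (Blocks do not disperse).** *In the Gaussian setting, suppose that (5) holds, $s_j=s_k=y_b$, $\Pi u_j,\Pi u_k\in Q_b$ and $p_j,p_k\le\frac12$. Then*
$$\frac d{dt}\big(r_jr_k|u_j-u_k|^2\big)\le Cr_jr_k(p_j+p_k+E).$$

*Proof.* The quantity equals $2(r_jr_k-w_j\cdot w_k)$. Its derivative is
$$2r_jr_k\big(h_j+h_k-g_j\cdot u_k-g_k\cdot u_j+O(E)\big).$$
Apply (1) to $\Pi u_j$ and $\Pi u_k$, and use Lemma 5(1). This gives $g_j\cdot u_k\ge h_k-C(p_j+p_k)$, and likewise with $j$ and $k$ exchanged. ∎

### A.4 SGD as a perturbed flow

Let $Z_j=\hat\gamma_j-\nabla G(w_j)$ be the sampling error at one step. Conditionally on the past, $v\cdot Z_j$ is a centered average of $V$ independent variables, each bounded in absolute value by $2|v\cdot x|$. The sub-Gaussian Hoeffding inequality (Vershynin, 2018, Section 2.6) gives $\mathbb P(|v\cdot Z_j|>s)\le2e^{-cVs^2}$ for unit $v$. Take a $\frac12$-net of the sphere and a union bound. With probability $1-o(1)$, for all $j$ and the first $d^2$ steps,
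$$|Z_j|\le C\sqrt\theta,\qquad|\Pi Z_j|\le C\sqrt{\theta\log d/d}.\tag{9}$$
We work on this event. All horizons below use fewer than $d^2$ steps.

Let $K$ be the first step at which $|s_ja_j/r_j-1|>\sqrt\theta$ for some $j$. Before $K$, each step changes $w_j$ and $a_j$ by $O(\eta r_j)$. Replacing every $a_j$ by $s_jr_j$ changes $f$ and $q$ by $O(N\sqrt\theta)$ in $L^2$. By Lemma 5(1), the interpolated weights therefore satisfy (5) for almost every $t<\eta K$, with
$$E\le C(1+N)\sqrt\theta,\qquad|L^{\rm sgd}(t)-L(t)|\le CN\sqrt\theta.\tag{10}$$

All estimates for SGD in Appendices B and C are first proved up to time $\eta K$. They imply that $K$ lies beyond the horizon considered, for the following reason. They give $r_j(t')^2\le CT^3r_j(t)^2$ whenever $t'\le t$. The first-order terms in the update of $a_j^2-r_j^2$ cancel, so this difference changes by $O(\eta^2r_j^2)$ per step. Hence, up to and including step $K$,
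$$|a_j^2/r_j^2-1|\le CT^3\eta(\log d+T)\le CT^4\theta^{3/4}=o(\sqrt\theta),$$
provided $c_0<1/16$. The sign of $a_j$ cannot change in a single step. So the condition defining $K$ is never met within the horizon.

## B Analysis of Phase I

We prove Lemma 1, working on $\mathcal E_R$ with $d$ large.

### B.1 Phase Ia: Linear growth of the signal

Put $z_j=\Pi u_j$ and $\bar z=\max_j|z_j|$. Let $J(\beta_1,\beta_2)=-(\beta_2,\beta_1)$, so that $J\mu_b=y_b\mu_b$. Suppose $\bar z\le\frac12$ and $N\le\sqrt\theta$. By Lemma 5(2,3) and (9), one step changes $\log r_j$ by $O(\eta(\bar z+\sqrt\theta))$ and maps $z_j$ to
$$(I+\eta\tau s_jJ)z_j+\eta\,O\big(\bar z^2+\sqrt\theta\,\bar z+\sqrt{\theta\log d/d}\big).$$

Let $\rho_k=(1+\eta\tau)^k/\sqrt d$, and let $k_1$ be the first step with $\rho_k\ge\delta$, where $\delta=\delta(R)$ is chosen below. The matrix $(I+\eta\tau s_jJ)/(1+\eta\tau)$ is a symmetric contraction that fixes $\mu_{b(j)}$. As long as $\bar z\le2R\rho_k$ and $|\log(r_j/\theta)|\le1$ for all $j$, the accumulated error in $z_j/\rho_k$ is at most
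$$C\eta\sum_{k<k_1}\Big(R^2\rho_k+R\sqrt\theta+\frac{\sqrt{\theta\log d}}{(1+\eta\tau)^{k}}\Big)\le CR^2\delta+o(1).$$
We used $\eta k_1=O(\log d)$ and $\sqrt\theta\log d\to0$. Similarly, $|\log(r_j/\theta)|\le CR\delta+o(1)$.

Take $\delta=c/R^3$ with $c$ small, so that both bounds are below $1/(2R)$. By induction, the assumed inequalities hold up to step $k_1$. At time $t_1=\eta k_1=\frac{\log d}{2\tau}+O(1)$ we obtain
$$r_j\asymp\theta,\qquad \alpha_j:=u_j\cdot\mu_{b(j)}\ge\alpha_0:=\delta/(2R).$$

### B.2 Phase Ib: Alignment

**Lemma 7.** *Let $u$ be a unit vector with $\alpha=u\cdot\mu_b\ge0$, and let $g=y_b\nabla G_1(u)$. Then*
$$(g-(g\cdot u)u)\cdot\mu_b\ge\tfrac\tau2\,\alpha(1-\alpha^2).$$

*Proof.* By symmetry and continuity, assume $b=1$, $\beta_1\ge|\beta_2|$ and $p>0$. Put
$$F=\arctan(\beta_2/p)e_1+\arctan(\beta_1/p)e_2,\qquad \nu=\frac{e_1-e_2}{\sqrt2},\qquad\omega=u\cdot\nu\ge0 .$$
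By Lemma 5(2), the left side is $\tau[(1-\alpha^2)F\cdot\mu_1-\alpha\omega F\cdot\nu]$, and $F\cdot\nu\le0$. Note that $|\arctan(\beta_i/p)|\ge|\beta_i|$, because $\beta_i^2+p^2\le1$.

If $\beta_2\ge0$, then $F\cdot\mu_1\ge\alpha$, which suffices. If $\beta_2<0$, then $-F\cdot\nu\ge\omega$, $\alpha^2\le\frac12$, and
$$F\cdot\mu_1=\frac1{\sqrt2}\int_{|\beta_2|}^{\beta_1}\frac{p\,ds}{p^2+s^2}\ge p\alpha .$$
The left side is then at least $\tau\alpha(p/2+\omega^2)\ge\frac\tau2\alpha(p^2+\omega^2)=\frac\tau2\alpha(1-\alpha^2)$. ∎

### B.3 Conclusion: Proof of Lemma 1

Let $t_2$ be the first time after $t_1$ at which $N=\zeta$, for a small constant $\zeta=\zeta(R)\le h_*/4$. By Lemmas 5(3) and 7, on $[t_1,t_2]$,
$$\dot\alpha_j\ge\tfrac\tau2\alpha_j(1-\alpha_j^2)-C(N+\sqrt\theta).$$
For $\zeta$ small, this preserves $\alpha_j\ge\alpha_0$. It then makes $1-\alpha_j=\frac12|u_j-\mu_{b(j)}|^2$ decay at rate $\tau\alpha_0/2$, up to the forcing term. Using Lemma 5 and (6), we get
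$$|u_j-\mu_{b(j)}|+\Big|\frac d{dt}\log r_j-h_*\Big|\le C\Big(e^{-c(t-t_1)}+\max_{[t_1,t]}\sqrt N+\theta^{1/4}\Big),\tag{11}$$
where $c$ and $C$ depend on $R$ but not on $\zeta$.

Choose $\zeta$ and $t_1'=t_1+O(1)$ so that the right side is at most $h_*/2<1/10$ on $[t_1',t_2]$. Until $t_1'$ we have $r_j\asymp\theta$, so $t_2>t_1'$. After $t_1'$, every $r_j$ grows at rate at least $h_*/2$. Hence $t_2-t_1=O(\log(1/\theta))$, and the right side of (11) has a bounded integral over $[t_1,t_2]$. It follows that
$$r_j(t)\asymp\theta e^{h_*(t-t_1)}\qquad(t_1\le t\le t_2).$$
In particular, $r_j(t_2)\asymp1$ and $t_2=t_*+O(1)$.

On $[t_1',t_2]$ we have $\Pi u_j\in Q_{b(j)}$, so Lemma 5(2) gives $s_j\nabla G_1(u_j)_\perp=-\tau|\chi|u_{j\perp}$. By Lemma 5(3), $\bar p=\max_jp_j$ satisfies almost everywhere
$$\dot{\bar p}\le\big(-\tfrac{h_*}2+\zeta\big)\bar p+C\sqrt\theta\le-\tfrac{h_*}4\bar p+C\sqrt\theta .$$
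Thus $\bar p\le C((\theta/r_j)^{1/4}+\sqrt\theta)$, and $|w_{j\perp}|\le C\theta^{1/4}$ throughout this interval.

Finally, let $b(j)=b(k)$ and integrate Lemma 6 from $t_1'$, when $r_jr_k=O(\theta^2)$. At $t_2$ this gives $|u_j-u_k|^2\le C\theta^{1/4}\log(1/\theta)$. ∎

## C Analysis of Phase II

### C.1 Proof of Lemma 3

(1) By Euler's identity and inequality (1), we have $y_bG(u)=h$ and $y_bG(v)\le h\,u\cdot v$ on $Q_b$. This gives $M_b=h$ when $h\ge0$.

Suppose $u=n$ lies on an edge of $Q_b$. Since $u$ rests, the left side of (2) is zero. So $q=0$ almost everywhere on $\{x\cdot n>0\}$, and hence $h=0$. Therefore $h<0$ forces $u$ to be interior. In that case $u\cdot v$ is bounded below by a positive constant over unit $v\in Q_b$, so $M_b<0$.

(2) Inequality (1) at the anchor gives $y_{b_0}G\le0$ on $Q_{b_0}$, with equality at the anchor. Each neighboring quadrant shares an edge with $Q_{b_0}$ and has the opposite label. Evaluating $G$ on that edge gives $M_{b_0\pm1}\ge0$.

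(3) Let $u_b$ be the resting vectors, and let $k=b_0+2$. By the first two parts, $h_b\ge0$ for $b\ne k$. If $h_k\ge0$, we are done. Otherwise, apply inequality (1) on both sides of the edge $n_k$:
$$h_{k-1}\ \ge\ h_{k-1}\,u_{k-1}\cdot n_k\ \ge\ y_{k-1}G(n_k)\ =\ -y_kG(n_k)\ \ge\ |h_k|\,u_k\cdot n_k .$$
In the same way, $h_{k+1}\ge|h_k|\,u_k\cdot n_{k+1}$. The unit vector $u_k$ is interior to $Q_k$, so $u_k\cdot n_k+u_k\cdot n_{k+1}>1$. Hence $h_{k-1}+h_{k+1}>|h_k|$. ∎

### C.2 Proof of Lemma 4

We have $|\partial_tf(x)|\le\frac2m\sum_kr_k^2|g_k||x|\le2\sqrt{ND}\,|x|$. Since $\ell''\le\frac12$, the function $G$ changes on the unit circle, uniformly, at speed at most $\sqrt{ND}\,\mathbb E|x|^2$. So $h_j=s_jG(u_j)$ is locally Lipschitz in time, and almost everywhere
$$\dot h_j\ge g_j\cdot\dot u_j-C\sqrt{ND}=|g_j-h_ju_j|^2-C\sqrt{ND}.$$
Integrate and use $|h_j|\le2\mathbb E|x|$. ∎

### C.3 Proof of Theorem 1

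The lower bound in (b) follows from Lemma 2 and (3). Since $L_A=0$ when $|A|=4$, and $L$ is nonincreasing, parts (a) and (b) reduce to the claim $L(C\Lambda)\le L_A+\varepsilon$.

Suppose that no such $C$ exists. Then for each integer $i\ge2$ there is a flow satisfying the hypotheses, with parameter $\Lambda_i$, for which $L(i^i\Lambda_i)>L_A+\varepsilon$. Pass to a subsequence along which $A$ is fixed. In each block $b\in A$, select a neuron with $r^2(0)/m\ge e^{-\Lambda_i}$ and index its quantities by $b$. It stays in its block by Lemma 2. The initial losses are bounded in terms of $P$ and $N_0$.

**Step 1: A window on which the loss stalls.** By pigeonhole, there is $T_i\in\{i\Lambda_i,i^2\Lambda_i,\dots,i^i\Lambda_i\}$ with
$$L(T_i/i)-L(T_i)\le C/i .$$
Write $\langle\cdot\rangle$ for the time average over $[0,T_i]$. Since $D\le-\dot L$, Cauchy–Schwarz on $[0,T_i/i]$ and on $[T_i/i,T_i]$ gives $\int_0^{T_i}\sqrt D\le C\sqrt{T_i/i}$. Also $N\le N_0+2T_i$ by (6). Hence $\langle\sqrt{ND}\rangle\le C/\sqrt i$. With Lemma 4, we conclude that
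$$\langle D\rangle\to0,\qquad\big\langle|\mathbb E[qyf]|\big\rangle\to0,\qquad\big\langle|g_b-h_bu_b|^2\big\rangle\to0.\tag{12}$$
Moreover, since $r_b^2/m\le N$,
$$\langle h_b\rangle=\frac1{2T_i}\log\frac{r_b^2(T_i)}{r_b^2(0)}\le\frac{\Lambda_i+\log(N_0+2T_i)}{2T_i}\to0.\tag{13}$$
Pass to a further subsequence along which $L(T_i)$ has a limit $L_\infty$.

**Step 2: A limiting state.** At each time, let $u_0$ be the direction of the first neuron that minimizes $|g_j|$. Then $|\nabla G(u_0)|^2\le D/N$. Let $b_0$ be the block of this neuron, or the index of its quadrant if it is a stray.

Give the set $\{q\in L^2(P):0\le q\le2\}$ the weak topology, in which it is compact and metrizable. Because $P$ charges no line through the origin, $u\mapsto y\mathbf 1\{u\cdot x>0\}x$ is continuous from the unit circle into $L^2(P)$. Hence $\nabla G_q(u)$ is jointly continuous in $(q,u)$, and $M_b$ is continuous in $q$. The function $\|q-1\|^2$ is lower semicontinuous.

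Evaluate $(q,(u_b)_{b\in A},u_0,b_0)$ at a uniformly random time in $[0,T_i]$. By compactness, a subsequence converges in law. Write $\mathbf E$ for expectation under the limit law. A nonnegative lower semicontinuous function whose time averages tend to zero vanishes almost surely in the limit. So (12) and (13) give, for $b\in A$,
$$u_b\text{ rests with rate }h_b\text{ almost surely},\qquad\mathbf E\,h_b\le0.\tag{14}$$

Fix $v$ with $L(f_v)\le L_A+\varepsilon/2$. On the window, (7) bounds the positive part of $\varepsilon/2-\sum_b|v_b|M_b$ by $|\mathbb E[qyf]|$. By (12) and Lemma 3(1), it follows that almost surely
$$\max_{b\in A}M_b>0\qquad\text{and}\qquad\max_{b\in A}h_b>0.\tag{15}$$

**Step 3: Existence of an anchor.** Suppose first that $L_\infty\ge\ell_0$. Then (8) and (12) give $q=1$ almost surely, so each $M_b$ is deterministic. By (15) and Lemma 3(1), some $h_b$ is a positive constant. This contradicts (14).

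Hence $L_\infty<\ell_0$. Since $\ell(s)\ge\ell_0-s$, we have $L\ge\ell_0-N\,\mathbb E|x|$. So $N\ge c$ on $[T_i/i,T_i]$ for large $i$. By (12), $\langle|\nabla G(u_0)|^2\rangle\to0$. Thus, in the limit, $u_0\in Q_{b_0}$ is almost surely an anchor.

**Step 4: Contradiction.** If $|A|=4$, then (15) and Lemma 3(3) give $\sum_bh_b>0$ almost surely. This contradicts (14).

Suppose now that $|A|\le3$. There are then no strays, so $b_0\in A$. If $b\in A$ and $b+2\notin A$, then $b_0\ne b+2$, and Lemma 3(1,2) gives $h_b\ge0$. By (14), $h_b=0$ almost surely.

By (15), $A$ must therefore contain an opposite pair $\{k,k+2\}$. This pair is unique, and almost surely one of $h_k,h_{k+2}$ is positive. If $h_k>0$, then $M_k>0$, so $b_0\ne k$ and hence $h_{k+2}\ge0$. The same holds with the two indices exchanged. Thus $h_k+h_{k+2}>0$ almost surely, which again contradicts (14). This proves (a) and (b).

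**Step 5: The rate.** By (a), there is $t_0=C\Lambda$ after which $L\le\frac12\ell_0\min_bP(Q_b)$. By (4), $L\ge\ell_0P(Q_b)-N_b\mathbb E|x|$. So $N_b\ge c$ for all $b$ and $t\ge t_0$.

By (1), $M_b\le|g_j|$ for every neuron $j$ in block $b$. Hence $M_b\le\sqrt{D/N_b}\le C\sqrt D$. For $v_b=B\mu_b$ we have $yf_v=\sqrt2B\min(|x_1|,|x_2|)$, so the assumption in (c) gives $L(f_v)\le C/B$. Inequality (7) becomes
$$L+\mathbb E[qyf]\le C/B+CB\sqrt D.\tag{16}$$
Integrate over $[t_0,t]$ with $t\ge2t_0$. We have $\int\mathbb E[qyf]\ge-N(t_0)/2\ge-C\Lambda$ and $\int\sqrt D\le C\sqrt t$. Therefore
$$L(t)\le C\big(\Lambda/t+1/B+B/\sqrt t\big).$$
Choose $B=t^{1/4}$. For $t<2t_0$, the bound follows from $L\le L(0)\le C$. ∎

### C.4 Conclusion: Proof of Theorem 2

It suffices to argue on the event of Lemma 1 for fixed $R$, and then let $R\to\infty$. Constants may depend on $R$ and $m$.

**Proof of (a).** Start planar gradient flow, with $P=\mathcal N(0,I_2)$, from the weights $\Pi w_j(t_2)$ and $a_j=s_j|\Pi w_j(t_2)|$. By Lemma 1, this network has no strays, its occupied set is $A$, its mass is at most $1$, and we may take $\Lambda=O(1)$. By Theorem 1(b), its loss is within $\varepsilon/2$ of $L_A$ after a time that does not depend on $d$.

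Viewed in $\mathbb R^d$, this flow solves (5) with $E=0$. On an interval of fixed length, the norms $r_j$ of both the flow and SGD stay bounded above and below. By Lemma 5(1), the field $(r_jg_j)_j$ is Lipschitz on such configurations, with a constant independent of $d$. By (10) and Grönwall's inequality, the two trajectories stay within $O(\theta^{1/4})$ of each other, and so do their losses. Since $t_2=t_*+O(1)$, part (a) follows.

**Proof of (b).** Let $|A|=4$. By the preceding argument, $L(t_3)\le\ell_0/10$ at some time $t_3=t_2+O(1)$. We claim that on $[t_2,t_*+T]$, for all $j$ and with $b=b(j)$,
$$N\le4T,\qquad\min(u_j\cdot n_b,\,u_j\cdot n_{b+1})\ge T^{-4},\qquad\sum_k|w_{k\perp}|^2\le\theta^{2/5},\qquad r_j\ge T^{-1}.\tag{17}$$
These inequalities are strict at $t_2$. We show that they remain strict for as long as (17) holds.

Call a quantity *negligible* if it is $O(\theta^{c_1}T^{C_1})$ for absolute constants $c_1,C_1>0$. Only finitely many such bounds occur, so we may choose $c_0$ small enough that each is $O(T^{-10})$. Under (17), the quantities $E\le CT\sqrt\theta$, $NE$ and $p_j\le T\theta^{1/5}$ are negligible. So is the mean of
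$$\Xi=\frac1m\sum_kr_k|w_{k\perp}\cdot x|.$$
This variable is independent of $\Pi x$ and bounds $|f(x)-f(\Pi x)|$.

*Control of the total mass.* By (6), $\dot N\le3$. Hence $N\le3T+O(1)$.

*Control of the distance to the axes.* We have $\mathbb P(\Xi\le1)\ge\frac12$. If $\Xi\le1$ and $|\Pi x|\le1/T$, then $|f(x)|\le5$ and $q(x)\ge c$. So the right side of (2) is at least $cT^{-3}$. Suppose $u_j\cdot n'\le2T^{-4}$, where $\{n,n'\}=\{n_b,n_{b+1}\}$. Then $|u_j-n|\le CT^{-4}$, and (6) with Lemma 5(1) gives
$$\dot u_j\cdot n'\ge cT^{-3}-CT^{-4}>0 .$$
Both coordinates therefore stay at least $2T^{-4}$.

*Control of $w_{j\perp}$.* By Lemma 5(2),
$$\mathbb P(y=s_j\mid u_j\cdot x=0)=\frac1\pi\arctan\frac{p_j}{|\beta_1\beta_2|}\le CT^5\theta^{1/5}.$$
Lemma 5(4) then gives
$$\frac d{dt}\sum_k|w_{k\perp}|^2\le CT^5\theta^{3/5}+CT^{3/2}\theta^{7/10}.$$
Hence $\sum_k|w_{k\perp}|^2\le C\theta^{1/2}+CT^6\theta^{3/5}=o(\theta^{2/5})$.

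*Control of the norms.* Let $b(j)=b(k)$. By Lemmas 1 and 6 and (17), $|u_j-u_k|$ is negligible. By (6), so is $\frac d{dt}\log(r_j/r_k)$. Thus $r_j\asymp r_k$ throughout. Also $\dot L\le-D+O(T^{-10})$, so $L\le\ell_0/8$ after $t_3$. When $\Pi x\in Q_b$, inequality (4) gives $yf(x)\le N_b|\Pi x|+\Xi$. Therefore
$$\ell_0/8\ge L\ge\ell_0/4-\sqrt2\,N_b-o(1).$$
So $N_b\ge c$ for every $b$, and hence $r_j\ge c$ for every $j$, after $t_3$. On $[t_2,t_3]$ the same bound holds because $\frac d{dt}\log r_j$ is bounded. This proves (17).

Finally, (1) and Lemma 5(1) give $M_b\le|g_j|+Cp_j$ for every $j$ in block $b$. So (16) holds on $[t_3,t_*+T]$ with $B=T^{1/4}$, up to a negligible error. On this interval, (6) gives
$$\int D\le C,\qquad\int\mathbb E[qyf]\ge-C,\qquad L(t_*+T)\le L(t)+O(T^{-9}).$$
Integrating (16) yields $L(t_*+T)\le CT^{-1/4}$. By (10), $L^{\rm sgd}(t_*+T)\le T^{-1/5}$ for large $d$. ∎
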